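# Combinatorial Multi-Access Coded Caching with Private Caches: The Asymptotically Exact Uncoded-Placement Rate for Large Access Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the coded caching system of Singh, Mahesh and Rajan, in which each of $K=\binom{\Lambda}{r}$ users reads a distinct $r$-subset of $\Lambda$ access caches of size $M_a$ and owns a private cache of size $M_p$. We assume that placement is uncoded, that there are $N\ge K$ files, that $rM_a\le N$, and that $t_a=\Lambda M_a/N$ is a positive integer. Let $s$ be the least integer with $\binom sr\ge N/M_p$. We prove that, as $r\to\infty$, the optimal worst-case rate is
$$(1+o(1))\,\frac{N}{M_p}\Big(1-\frac r\Lambda\Big)^{t_a}\Big(1-\frac s\Lambda\Big)^{t_a}+O(1)$$
in each of two regimes. The first is $t_as/(\Lambda-s)=o(r/\ln r)$. In the second, $t_a$ is fixed, $r/\Lambda$ is bounded away from one, and $t_p=KM_p/N$ tends to infinity at any speed. The lower bound covers every uncoded placement and every delivery code. The matching scheme is binary and linear, and it represents the access caches and the broadcast as right ideals of one enveloping algebra. For fixed $t_a$ and sufficiently many access caches, one-shot XOR delivery can lose an unbounded factor against this optimum.

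## I. Introduction

Caches filled during quiet hours can relieve a broadcast link at peak time. Maddah-Ali and Niesen (MAN) [3] showed that they do so best when each transmission is coded to serve many users. Their scheme is optimal under uncoded placement for $N\ge K$ [5], [6]. Muralidhar, Katyal and Rajan [7] extended it to users that read $r$-subsets of $\Lambda$ shared caches. Brunero and Elia [8] proved this extension optimal under uncoded placement, and Namboodiri and Rajan [9] improved on it with coded placement. Users with a private cache and a single shared cache were studied in [10].

The Combinatorial Multi-Access with Private caches (CMAP) model of Singh, Mahesh and Rajan [2] has both kinds of memory. Their first scheme treats $t_p=1$. Their second [1] allows larger $t_p$ within the *intersection class*, where the users sharing a mini-subfile always have an access cache in common. When $r/\Lambda$ is bounded away from one, this forces $t_p$ to be bounded. The index coding bounds in both papers concern one particular placement. They leave open the basic question about the model: what are the two kinds of memory worth together?

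This work answers that question under uncoded placement, including the leading constant, as $r\to\infty$ in the two regimes stated in the abstract. Private caches alone give a rate of about $N/M_p$. Access caches multiply it by two factors. The first, $(1-r/\Lambda)^{t_a}$, appears because private memory need not hold what the user can already read. The second, $(1-s/\Lambda)^{t_a}$, is the local caching gain of a user connected to $s$ access caches. The user has only $r$ connections, and $s$ can be far larger than $r$.

The scheme starts from the two XOR operations called *flip* and *swap* in [1], [2], which descend from [3] and [7]. Its private placement is the decentralized one of [4]. The closest earlier attempt we know to serve multicast groups with no common cache is the interference elimination of Wan, Ji, Piantanida and Tuninetti [11], for combination networks with $t_p=1$. Our converse applies the acyclic bound of [5], [6] to a subset of the caches, as is done for relays in [11].

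*Organization of the paper:* Section II gives the model and the tools. Section III states the results, and Section IV proves them. Section V compares the optimum with simpler schemes.

*Notations:* We write $[n]=\{1,\dots,n\}$, $[a,b]=\{a,\dots,b\}$ and $z^+=\max(z,0)$. A sequence *meets* a set $U$ if one of its entries lies in $U$. For a sequence $Q$, the subsequence on positions $I$ is $Q_I$. The symbol $\oplus$ denotes bitwise XOR.

## II. System Model and Preliminaries

### A. System Model

A server holds $N\ge K$ independent files $W_1,\dots,W_N$ of $B$ bits each. The users are the $r$-subsets $U\subseteq[\Lambda]$. User $U$ reads the access caches in $U$, each holding $M_aB$ bits, and its private cache of $M_pB$ bits.

1. *Placement Phase:* Bits of the files are copied into the caches before the demands are known.
2. *Delivery Phase:* Each user $U$ requests a file $W_{d_U}$. The server broadcasts at most $RB$ bits, from which every user must decode its request.

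Let $R^*_{UC}$ be the infimum of the worst-case rates achievable as $B\to\infty$, with $o(B)$ rounding allowed. Put
$$t=t_a=\frac{\Lambda M_a}{N},\qquad t_p=\frac{KM_p}{N},\qquad b(y)=\Big(1-\frac y\Lambda\Big)^t .$$

### B. Index Coding

Fix an uncoded placement and distinct demands. For any list of distinct users $U_1,\dots,U_k$, the acyclic bound [5], [6] states that
$$RB\ \ge\ \sum_{j=1}^k \#\{\text{bits of }W_{d_{U_j}}\text{ available to none of }U_1,\dots,U_j\}-o(B).\tag{1}$$

### C. Lie Algebras

All algebras are over $\mathbb F_2$. We use three standard facts [12].

- **Poincaré–Birkhoff–Witt (PBW).** Given an ordered basis of a Lie algebra $\mathfrak g$, the nondecreasing products of basis elements form a basis of its enveloping algebra $\mathcal U(\mathfrak g)$. We call these products *monomials*.
- **Presentations.** Suppose $\mathfrak f$ is given by generators, some pairs of which commute. Then $\mathcal U(\mathfrak f)$ has as a basis the words in the generators, taken up to these commutations.
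- **Witt's formula.** In a free Lie algebra, consider a multidegree of total degree $n$ in which some generator occurs exactly once. That component has dimension $1/n$ times the number of words of the multidegree.

## III. Main Results

We first define the quantities in the rate formula. Theorems 1 and 2 give bounds for finite systems. Theorems 3 and 4 show when these bounds, or a refinement of the scheme, meet.

**Definition 1.** For $1\le t_p\le K$, the *effective access degree* $s$ is the least integer with $\binom sr\ge N/M_p$. Thus $r\le s\le\Lambda$. Put
$$\lambda=\frac{ts}{\Lambda-s},\qquad R_0=\frac N{M_p}\,b(r)\,b(s).$$

**Theorem 1.** Let $r\ge4$, $t\ge1$ and $x\in[r,\Lambda]$ be integers. Put $\alpha=x/(\Lambda+1)$ and $\mu=t\alpha/(1-\alpha)$. Suppose that
$$\mu\ge\frac1r,\qquad 3\lceil\mu\rceil\le r,\qquad 0<p\le r^{-11}\binom xr^{-1}.\tag{2}$$
Then the rate $(1+1/r)(1-\alpha)^t/p$ is achievable with uncoded placement at $M_a=tN/\Lambda$ and $M_p=p\,b(r)N$.

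*Proof:* See Section IV-A. ∎

**Theorem 2.** Let $f_a(y)=\prod_{i=0}^{y-1}\big(1-\frac a{\Lambda-i}\big)^+$. For all memory sizes, and every integer $y$ with $r\le y<\Lambda$ and $y-r$ even,
$$R^*_{UC}\ \ge\ \frac{f_t(r)\,f_t(y+1)}{M_p/N+\binom yr^{-1}}-1 .$$

*Proof:* See Section IV-B. ∎

**Theorem 3.** There are absolute constants $c,C>0$ with the following property. Let $r\ge2$, $rM_a\le N$ and $1\le t_p\le K$, and let $t_a$ be a positive integer. If $\Delta=(1+\lambda)(\ln r)/r$ is at most $c$, then
$$(1-C\Delta)R_0-1\ \le\ R^*_{UC}\ \le\ (1+C\Delta)R_0 .$$
In particular, $R^*_{UC}=(1+o(1))R_0+O(1)$ when $r\to\infty$ and $\lambda=o(r/\ln r)$.

*Proof:* See Section IV-C. ∎

Theorem 3 allows $t_a$ to grow. For fixed $t_a$, however, it does not reach $t_p$ polynomial in $r$. A further coding stage removes this restriction.

**Theorem 4.** Fix a positive integer $t_a$. Let $r\to\infty$ and $t_p\to\infty$, with $t_p\le K$, $rM_a\le N$ and $r/\Lambda$ bounded away from one. Then
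$$R^*_{UC}=(1+o(1))R_0+O(1).$$
If also $\ln t_p=o(r)$, then with $\nu=\Lambda\ln\frac{\Lambda}{\Lambda-r}$,
$$R^*_{UC}\ \sim\ \frac{K\,b(r)}{t_p\,(\nu/\ln t_p)^{t_a}}.\tag{3}$$

*Proof:* See Section IV-D. ∎

**Remark 1.** The denominator of (3) is the optimal coding gain, and $\nu=\Theta(r)$. Private caches alone have gain $t_p+1$, and access caches alone have gain $\binom{t_a+r}{r}=\Theta(r^{t_a})$. In this regime the two gains therefore multiply, with an unavoidable loss of order $(\ln t_p)^{t_a}$.

## IV. Achievability Scheme and Lower Bound

### A. Achievability Scheme

*Placement Phase:* Split each file into $\Lambda^t$ equal subfiles $W_{n,S}$, indexed by $S\in[\Lambda]^t$. Access cache $i$ stores $W_{n,S}$ if $i$ occurs in $S$. This takes at most $tN/\Lambda$ files.

Split each subfile into mini-subfiles $W_{n,S,\mathcal T}$, one for each family $\mathcal T$ of users, of relative size $\pi(\mathcal T)=p^{|\mathcal T|}(1-p)^{K-|\mathcal T|}$. User $U$ stores $W_{n,S,\mathcal T}$ privately if $U\in\mathcal T$ and $S$ does not meet $U$. This takes $p\,b(r)N$ files. Thus $U$ has every mini-subfile with $U\in\mathcal T$.

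*Delivery Phase:* The server forms the flip sums
$$Y_{S,\mathcal H}=\bigoplus_{U\in\mathcal H}W_{d_U,S,\mathcal H\setminus\{U\}},$$
of length $\frac{1-p}{p}\Lambda^{-t}\pi(\mathcal H)B$. For empty $\mathcal H$ this is a zero string. User $U$ can compute $Y_{S,\mathcal H}$ if $S$ meets $U$. It decodes its file once it has every $Y_{S,\mathcal H}$ with $U\in\mathcal H$.

We will also use a simpler *flip-only* scheme. For each $\mathcal H$, it sends the XOR over $U\in\mathcal H$ of the concatenation of those $W_{d_U,S,\mathcal H\setminus\{U\}}$ for which $S$ does not meet $U$. Its rate is at most $b(r)/p$.

The main scheme compresses the flip sums instead.

**Definition 2.** A $(\Lambda,r,t,p)$-*source* is a long bit string whose positions carry public labels $(S,\mathcal H)$ in the following proportions. The sequence $S$ is uniform on $[\Lambda]^t$, and $\mathcal H$ contains each user with probability $p$, all independently. User $U$ knows the bits whose $S$ meets $U$ and wants those with $U\in\mathcal H$. A *ratio* $\rho$ is achievable if a broadcast of $\rho+o(1)$ bits per position satisfies all users.

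The flip sums form such a source, of length less than $B/p$. A ratio $\rho$ therefore gives rate $\rho/p$. We may attach further random labels to a source by dividing its positions in the corresponding proportions.

The first lemma is the swap operation, written for sequences.

**Lemma 1.** Let $\Sigma\supseteq[\Lambda]$ be finite, and let $\mathcal I$ be a nonempty family of $\ell$-subsets of $[t+\ell]$. Let $V_{S,w}$, for $S\in\Sigma^t$ and $w\in\Sigma^\ell$, be strings of equal length, each known to the users that $S$ meets. Cut each into equal parts $V^I_{S,w}$, $I\in\mathcal I$, and put
$$X_Q=\bigoplus_{I\in\mathcal I}V^I_{Q_{I^c},\,Q_I},\qquad Q\in\Sigma^{t+\ell}.$$
The total length of the $X_Q$ is $1/|\mathcal I|$ times that of the $V_{S,w}$. From them, user $U$ recovers every $V_{S,w}$ with $w\in U^\ell$.

*Proof:* Each part occurs in exactly one sum. Suppose $Q_I\in U^\ell$ and $J\in\mathcal I\setminus\{I\}$. Then $J^c$ contains a position of $I$, so $U$ knows the term indexed by $J$. ∎

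Theorem 1 follows from the next lemma.

**Lemma 2.** Under the hypotheses of Theorem 1, the ratio $(1+1/r)(1-\alpha)^t$ is achievable for a $(\Lambda,r,t,p)$-source.

**Example 1.** The idea can be seen with $r=2$ and $t=1$. Index pieces of the source by a basis of an algebra with generators $\xi_i$ and $\phi$, and extend the indexing linearly. Cache $i$ knows the expressions beginning with $\xi_i$. The server sends those beginning with $\phi$. Suppose that $y=[\xi_1,[\xi_2,\phi]]$ commutes with $\xi_3$ and that user $\{1,2\}$ wants the piece $\xi_3y$. Then
$$\xi_3y=y\xi_3=\xi_1\xi_2\phi\xi_3+\xi_1\phi\xi_2\xi_3+\xi_2\phi\xi_1\xi_3+\phi\xi_2\xi_1\xi_3 .$$
The user knows the first three terms and receives the last. If a piece contains several such factors $y$, each can be moved to the front. It can then be decoded by several users that have no cache in common.

In the general construction, additional generators $\eta_i$ let a word reach exactly $r$ distinct caches. They cost only a fraction $1/r$ of the main broadcast.

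*Proof of Lemma 2:* Put $L=\Lambda+1$, $\ell=\lceil\mu\rceil$, and
$$\kappa=\binom{t+\ell}{\ell}\alpha^\ell(1-\alpha)^t,\qquad \theta=(\kappa/r)^{1/\ell}<1 .$$
For $\alpha^*=\ell/(t+\ell)$, the standard binomial estimate [13, Ch. 10, Lemma 7] gives
$$\binom{t+\ell}\ell(\alpha^*)^\ell(1-\alpha^*)^t\ge(8\ell)^{-1/2}.$$
Since $\mu/\ell\le\alpha/\alpha^*\le1$, we get $\kappa\ge(\mu/\ell)^\ell(8\ell)^{-1/2}$. The factor $(\mu/\ell)^\ell$ is at least $1/r$ if $\ell=1$, and at least $1/4$ if $\ell\ge2$. Using $3\ell\le r$, in both cases
$$\kappa\ge\frac1{3r},\qquad\text{so}\qquad\theta^\ell\ge\frac1{3r^2}.\tag{4}$$

*The algebra.* Let $\mathfrak f$ be the Lie algebra with the following generators.

| Generator | Support | Weight |
|---|---|---|
| $\xi_{i,c}$, for $i\in[\Lambda]$, $c\in[t]$ | $\{i\}$ | $1/L$ |
| $\eta_i$, for $i\in[\Lambda]$ | $\{i\}$ | $\theta/x$ |
| $\phi$ | $\emptyset$ | $(1-\alpha)^t$ |

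The relations are $[\xi_{i,c},\xi_{j,c'}]=0$ for $c\ne c'$, and $[\xi_{i,c},\eta_j]=0$. The algebra is graded by multidegree. The support of a homogeneous element is the union of the supports of its letters, and its weight $\mathrm{wt}$ is the product of their weights. For a word $w$, write $\eta_w=\eta_{w_1}\eta_{w_2}\cdots$.

Let $\mathfrak b$ be the sum of the components involving only $\xi$'s. The other components form an ideal. Set to zero those of them whose support has more than $r$ elements or whose total degree exceeds a large number $D_0$. These again form an ideal. The quotient is $\mathfrak g=\mathfrak b\oplus\mathfrak n$, where $\mathfrak n$ is a finite-dimensional ideal. Put $\mathcal A=\mathcal U(\mathfrak g)$.

For each user, define the right ideal
$$\mathcal R_U=\sum_{i\in U,\ c\in[t]}\xi_{i,c}\mathcal A\ +\ \phi\mathcal A\ +\sum_{w\in U^\ell}\eta_w\mathcal A .$$
Let $\mathfrak h_U$ be the Lie subalgebra generated by $\phi$, the $\xi_{i,c}$ with $i\in U$, and the homogeneous Lie polynomials of degree at least $\ell$ in the $\eta_i$ with $i\in U$. A right ideal is closed under commutators, so $\mathfrak h_U\subseteq\mathcal R_U$.

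Let $\mathfrak y_U$ be the part of $\mathfrak h_U\cap\mathfrak n$ with support exactly $U$. Since larger supports vanish in $\mathfrak n$,
$$[\xi_{i,c},\mathfrak y_U]\subseteq\mathfrak y_U\ \text{ for all }i,c,\qquad[\mathfrak y_U,\mathfrak y_{U'}]=0\ \text{ for }U\ne U'.\tag{5}$$

Choose an ordered homogeneous basis of $\mathfrak n$ that begins with bases of all the $\mathfrak y_U$. By PBW, $\mathcal A$ has the basis $\{\beta m\}$, where $m$ is a monomial of $\mathfrak n$ and $\beta$ is a $t$-tuple of words, the $c$-th being in the letters $\xi_{i,c}$. Let $\mathcal H(m)$ be the family of users $U$ for which $m$ has a factor from $\mathfrak y_U$. By (5), the first such factor can be moved to the front of $m$ and then past $\beta$. Hence
$$U\in\mathcal H(m)\ \Longrightarrow\ \beta m\in\mathfrak y_U\mathcal A\subseteq\mathcal R_U .\tag{6}$$

*The distribution of monomials.* The total weight of the basis is finite, since $\Lambda/L<1$ and $\mathfrak n$ is finite-dimensional. Draw $\beta m$ with probability proportional to its weight.

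Let $S(\beta)$ list the first indices of the $t$ words, with $0$ for an empty word. It is uniform on $[0,\Lambda]^t$ and independent of $m$. The exponents in $m$ are independent geometric variables, and a basis element $y$ occurs with probability $\mathrm{wt}(y)$. Thus the events $U\in\mathcal H(m)$ are independent. We claim that, for large $D_0$,
$$\Pr[U\in\mathcal H(m)]\ \ge\ r^{-11}\binom xr^{-1}.\tag{7}$$

Let $u$ range over the words $\beta_1\phi\,\beta_2\phi\cdots\beta_q\phi$, $q\ge0$, where each $\beta_i$ is a $t$-tuple as above. Let $\zeta$ range over a homogeneous basis of the free Lie algebra on the $\eta$'s, in degrees at least $\ell$. Let $\mathrm{ad}(u)\zeta$ be the iterated bracket of the letters of $u$ with $\zeta$.

These brackets are linearly independent in $\mathfrak f$. Indeed, in $\mathcal U(\mathfrak f)$ the bracket $\mathrm{ad}(u)\zeta$ equals $u\zeta$ plus terms in which a letter of $u$ stands to the right of $\zeta$. In each of those terms, either a $\phi$ follows an $\eta$, or a $\xi$ follows the last $\phi$. Neither happens in a word of the form $u'\eta_w$, and the elements $u\zeta$ are independent.

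The brackets with support $U$ and degree at most $D_0$ are therefore independent elements of $\mathfrak y_U$. Let $\psi$ be the total weight of all the brackets with support $U$, of any degree. It does not depend on $U$. By Witt's formula,
$$\psi\ \ge\ \sum\frac{\mathrm{wt}(u\eta_w)}{|w|},$$
where the sum is over pairs $(u,w)$ with support $U$ such that $|w|\ge\ell$ and the last index of $w$ occurs nowhere else in $u\eta_w$.

We estimate this sum by an experiment. Draw independent uniform indices from $[x]$, and let $T\ge r$ be the first time at which $r$ distinct values have appeared. Independently, draw lengths $g_1,g_2,\dots$ with $\Pr[g_i=j]=(1-\alpha)\alpha^j$, and put $G_q=g_1+\dots+g_{tq}$.

For fixed $q$, cut the first $G_q$ indices into $tq$ words of these lengths, forming $u$. Let $w$ consist of the following indices up to time $T$. A given pair $(u,w)$ from the sum, with support in $[x]$, arises with probability $\mathrm{wt}(u\eta_w)\,\theta^{-|w|}$. Summing over $q$ and over the users $U\subseteq[x]$ gives
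$$\binom xr\psi\ \ge\ \frac{\theta^{3\ell}}{3\ell}\,\Pr\big[\,T-3\ell\le G_q\le T-\ell\text{ for some }q\,\big].$$

Condition on $T$, and note that $T-3\ell\ge0$. By memorylessness, the first $G_q$ that reaches $T-3\ell$ overshoots it by an amount stochastically at most $g_1+\dots+g_t$. This sum has mean $\mu\le\ell$. Markov's inequality shows that the probability above is at least $1/2$. With (4), we get $\binom xr\psi\ge1/(54r^7)$.

For large $D_0$, a homogeneous basis of $\mathfrak y_U$ thus has total weight at least $\psi_0=1/\big(60r^7\binom xr\big)$. The probability in (7) is at least $1-e^{-\psi_0}\ge\psi_0/2$. This proves (7), as $r^4\ge120$.

*The transmissions.* By (2) and (7), we can give the positions of the source an extra label $\beta m$, distributed as above, with two properties. First, $S(\beta)$ is obtained from $S$ by replacing each entry with $0$, independently with probability $1/L$. Second, $\mathcal H\subseteq\mathcal H(m)$.

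Let $Y(\beta m)$ be the string of bits labelled $\beta m$. Strings of the same multidegree have the same length. So $Y(a)$ is defined by linearity for every homogeneous $a\in\mathcal A$, with length proportional to $\mathrm{wt}(a)$.

To make the code finite, keep finitely many multidegrees, carrying all but an arbitrarily small fraction of the source. Send the other bits, and those left over by rounding, uncoded, and treat them as zero below. The server sends two signals.

1. It sends $Y(\phi\beta m)$ for every basis element $\beta m$.
2. For $S'\in[0,\Lambda]^t$ and $w\in[\Lambda]^\ell$, let $V_{S',w}$ be the concatenation of the $Y(\beta\eta_wm)$ with $S(\beta)=S'$. If $w$ contains $0$, let $V_{S',w}$ be a zero string of the same length. Since $\eta_wm\in\mathcal U(\mathfrak n)$, every user that $S'$ meets knows $V_{S',w}$. The server applies Lemma 1 with $\Sigma=[0,\Lambda]$ and all $\ell$-subsets of $[t+\ell]$.

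*Decodability:* For $i\in U$, the element $\xi_{i,c}\beta m$ is a basis element whose list of first indices contains $i$. So user $U$ knows $Y$ on $\xi_{i,c}\mathcal A$. The first signal gives $Y$ on $\phi\mathcal A$. Since $\eta_w\beta=\beta\eta_w$, the second gives $Y$ on $\eta_w\mathcal A$ for all $w\in U^\ell$. The user therefore knows $Y$ on $\mathcal R_U$. By (6), this includes every bit it wants.

*Rate Characterization:* The first signal has relative length $\mathrm{wt}(\phi)=(1-\alpha)^t$. The second has relative length
$$\frac{(L\theta/x)^\ell}{\binom{t+\ell}{\ell}}=\frac{\theta^\ell(1-\alpha)^t}{\kappa}=\frac{(1-\alpha)^t}{r}.$$
This proves Lemma 2 and Theorem 1. ∎

### B. Lower Bound

Fix any uncoded placement, and let $\omega$ be a uniformly random bit of the library. Let $a$ be the number of access caches storing $\omega$. Let $h$ be the number of users that store it privately and read none of those caches. The memory constraints give $\mathbb Ea\le t$ and $\mathbb Eh/K\le M_p/N$.

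Put $p_\omega=h/\binom{\Lambda-a}{r}$, with $0/0=0$. Then $p_\omega f_a(r)=h/K$.

Choose a uniformly random $y$-set of access caches, and list the $k=\binom yr$ users inside it in random order. The set avoids the caches storing $\omega$ with probability $f_a(y)$. Given this event, the number $Z$ of listed users holding $\omega$ has mean $p_\omega k$. The expected number of users before the first holder, or $k$ if there is none, is
$$\mathbb E\,\frac{k+1}{Z+1}-1\ \ge\ \frac1{p_\omega+1/k}-1,$$
by Jensen's inequality. Average (1) over these lists and over all distinct demands. Since $f_a\le1$, and then by Cauchy–Schwarz,
$$R+1\ \ge\ \mathbb E\,\frac{f_a(y)}{p_\omega+1/k}\ \ge\ \mathbb E\,\frac{f_a(r)f_a(y)}{h/K+1/k}\ \ge\ \frac{\big(\mathbb E\sqrt{f_a(r)f_a(y)}\big)^2}{M_p/N+1/k}.\tag{8}$$

Write $v_i(a)=(1-a/(\Lambda-i))^+$, which is nonincreasing in $i$. Define
$$G(a)=f_a(r)\,v_{r+1}(a)\,v_{r+3}(a)\cdots v_{y-1}(a),$$
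where the product after $f_a(r)$ is empty if $y=r$. Comparing neighbouring factors gives
$$f_a(r)f_a(y+1)\ \le\ G(a)^2\ \le\ f_a(r)f_a(y).$$
As a product of nonnegative, nonincreasing convex functions, $G$ is nonincreasing and convex. Hence $\mathbb EG(a)\ge G(t)$, and the last numerator in (8) is at least $f_t(r)f_t(y+1)$. This proves Theorem 2. ∎

### C. Proof of Theorem 3

Taking $c$ small makes $r$ large. The hypothesis $rM_a\le N$ reads $t\le\Lambda/r$.

*Lower bound.* For integers $y<\Lambda$,
$$\frac{f_t(y)}{b(y)}=\prod_{j=0}^{t-1}\Big(1-\frac{jy}{(\Lambda-j)(\Lambda-y)}\Big)\ \ge\ 1-\frac{ty}{(\Lambda-y)(r-1)},\tag{9}$$
whenever the right side is positive.

Let $y$ be the least integer with $y\ge s(1+(\ln r)/r)$ and $y-r$ even. Then
$$\binom yr\ge\Big(\frac ys\Big)^r\binom sr\ge\frac r2\cdot\frac N{M_p},\qquad \frac{y+1-s}{\Lambda-s}\le\frac\lambda t\cdot\frac{3+\ln r}{r}.$$
The second inequality gives $y+1<\Lambda$ and $b(y+1)\ge(1-O(\Delta))b(s)$. It also shows that (9) loses only a factor $1-O(\lambda/r)$ at $r$ and at $y+1$. Theorem 2 now gives $R^*_{UC}\ge(1-O(\Delta))R_0-1$.

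*Upper bound.* Put $p=M_p/(Nb(r))$. If $p\ge1$, rate zero is achievable, so assume $p<1$. Let
$$x=\lfloor(s-1)(1-12(\ln r)/r)\rfloor,$$
and define $\alpha$ and $\mu$ as in Theorem 1. Then $\mu\le\lambda$, and
$$(1-\alpha)^t\le b(x-1)\le b(s)\,e^{\lambda(s-x+1)/s}=(1+O(\Delta))\,b(s).$$
Since $R_0=b(s)/p$, it suffices to achieve the rate $(1+O(1/r))\,b(x-1)/p$.

If $x<r$, the flip-only scheme does so, because $b(r)\le b(x-1)$. It also does so if $\mu<1/r$, because then $b(r)\le1\le e^{1/r}(1-\alpha)^t$.

Otherwise we check the remaining conditions in (2). We have $3\lceil\mu\rceil\le r$, since $\mu\le\lambda\le cr/\ln r$. Next, $b(r)\ge1/r$. For $t=1$ this follows from $b(r)\ge b(s)=1/(1+\lambda)$, and for $t\ge2$ from $b(r)\ge(1-1/t)^t\ge1/4$. By the minimality of $s$,
$$\binom xr\le\Big(\frac x{s-1}\Big)^r\binom{s-1}r\le r^{-12}\frac N{M_p}.$$
Hence $p\le rM_p/N\le r^{-11}\binom xr^{-1}$, and Theorem 1 applies. ∎

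### D. Proof of Theorem 4

Put $\tau=\ln t_p$. Constants may depend on $t$, on the bound for $r/\Lambda$, and on the number $\delta$ below. We have $\nu=\Theta(r)$. If $\Lambda-y=o(\Lambda)$, then
$$\ln\frac{\binom\Lambda r}{\binom yr}=\sum_{i=y+1}^{\Lambda}\ln\frac i{i-r}\sim(\Lambda-y)\frac\nu\Lambda .\tag{10}$$
For $\tau=o(r)$, this gives
$$\Lambda-s\sim\Lambda\tau/\nu,\qquad b(s)\sim(\tau/\nu)^t,\qquad\lambda\sim t\nu/\tau .$$
In that case $R_0\to\infty$, because $K$ is at least exponential in $r$. So (3) follows from the first assertion.

Since $\lambda$ is nonincreasing in $t_p$, Theorem 3 settles the case $\tau\ge\ln^2r$. Assume from now on that $\tau<\ln^2r$.

*Lower bound.* Choose $y$ with $y-r$ even and $y-s\sim\Lambda\sqrt\tau/\nu$. Then $b(y+1)\sim b(s)$, and $\binom yr/\binom sr\to\infty$ by (10). As $\lambda=o(r)$, Theorem 2 and (9) give $R^*_{UC}\ge(1-o(1))R_0-1$.

*Upper bound.* Put $p=t_p/(Kb(r))$ and $k=-K\ln(1-p)=\Theta(t_p)$. We must achieve the ratio $(1+o(1))(\tau/\nu)^t$ for a $(\Lambda,r,t,p)$-source. The plan is to convert it into a source with a much smaller access degree $r'$, for which the factor $(r')^{11}$ in (2) is harmless.

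Fix $\delta\in(0,1/4)$ and put
$$r'=\lceil\tau^3\rceil,\qquad D=\lfloor(1-2\delta)\nu/r'\rfloor,\qquad\ell=t(D-1),\qquad j=\lfloor\delta\nu/(tD)\rfloor .$$
Then $D\to\infty$ and $j=\Theta(\tau^3)$. Let $\Gamma=[\Lambda]^\ell$ and $\Gamma'=[\Lambda]^D$. A user *covers* a set of words if it contains all their entries. We define two random families.

*The first family.* Take the free Lie algebra on generators $\eta_w$, $w\in\Gamma$, each of weight $(1+\delta)/|\Gamma|$, and set all degrees above $j$ to zero. Let $\mathcal A_1$ be its enveloping algebra. For each $j$-set $P\subseteq\Gamma$, the component that is multilinear in $P$ is central and has dimension $(j-1)!$.

Draw a monomial $m$ with probability proportional to its weight. Let $\mathcal H_1$ be the family of those $P$ whose component supplies a factor of $m$. By centrality,
$$P\in\mathcal H_1\ \Longrightarrow\ m\in\sum_{w\in P}\eta_w\mathcal A_1 .\tag{11}$$
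The events $P\in\mathcal H_1$ are independent and equally likely. So $\mathcal H_1$ is distributed as the set of values in a uniform sample of Poisson size, with mean
$$k_1\ \ge\ \binom{|\Gamma|}j(j-1)!\Big(\frac{1+\delta}{|\Gamma|}\Big)^j\sim\frac{(1+\delta)^j}j .$$

*The second family.* Put
$$\Lambda'=|\Gamma'|,\qquad x'=\lfloor\Lambda'e^{-(1+\delta)\tau/r'}\rfloor,\qquad p'=(r')^{-11}\binom{x'}{r'}^{-1}.$$
Let $\mathcal H_2$ contain each $r'$-subset of $\Gamma'$ independently with probability $p'$. The corresponding Poisson mean is $k_2\ge(r')^{-11}e^{(1+\delta)\tau}$. Both $k_1$ and $k_2$ eventually exceed $2k$.

For these parameters, $1-x'/(\Lambda'+1)\sim(1+\delta)\tau/r'$, and the quantity $\mu$ in (2) is $\Theta(\tau^2)$. So Lemma 2 applies to a $(\Lambda',r',t,p')$-source.

*Coupling.* Draw independent uniform $j$-sets $P_1,P_2,\ldots\subseteq\Gamma$ and $r'$-sets $P'_1,P'_2,\ldots\subseteq\Gamma'$. Let $U_i$ be a uniformly random user covering both $P_i$ and $P'_i$. If there is none, call $i$ an *overflow* and choose $U_i$ uniformly among all users. By symmetry, the $U_i$ are independent and uniform.

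Take independent Poisson variables $h,h_1,h_2$ with means $k,k_1,k_2$, and set
$$\mathcal H=\{U_i:i\le h\},\qquad\mathcal H_1=\{P_i:i\le h_1\},\qquad\mathcal H_2=\{P'_i:i\le h_2\}.$$
These families have the required laws, and $\mathcal H_1,\mathcal H_2$ are independent. Attach all these variables, and a monomial $m$ producing $\mathcal H_1$, to the positions of the source, independently of $S$.

Overflows are rare. The sets $P_i$ and $P'_i$ have at most $(1-\delta)\nu$ entries in total. The entries are independent and uniform, conditioned on the words in each set being distinct, an event of probability $1-o(1)$. Without this conditioning, the mean number of distinct entries is at most
$$\Lambda\big(1-e^{-(1-\delta)\nu/\Lambda}\big)+O(1)=r-\Omega(r).$$
By the bounded differences inequality [14], an overflow has probability $e^{-\Omega(r)}$.

*Delivery.* For each value of $(S,\mathcal H_2)$, group the bits into strings $Y(m)$ and extend $Y$ linearly, with the same finite truncation as before. Let $V_{S,w}$ be the concatenation of the $Y(\eta_wm)$ over $m$. These strings have total relative length $1+\delta$.

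Divide $[t+\ell]=[tD]$ into $t$ blocks of length $D$. For each value of $\mathcal H_2$, form the sums $X_Q$ of Lemma 1, using the $D^t$ sets that omit exactly one position from each block. View $Q$ as an element of $(\Gamma')^t$. A user that covers one block of $Q$ knows every term of $X_Q$.

The sums, labelled by $(Q,\mathcal H_2)$, thus form a $(\Lambda',r',t,p')$-source. A user covering $P'$ knows everything that user $P'$ of this new source knows. The server compresses the new source by Lemma 2. The resulting relative length is
$$(1+o(1))\,\frac{1+\delta}{D^t}\Big(\frac{(1+\delta)\tau}{r'}\Big)^t=(1+o(1))\,\frac{(1+\delta)^{t+1}}{(1-2\delta)^t}\Big(\frac\tau\nu\Big)^t.\tag{12}$$

Consider a position and an index $i\le\min(h,h_1,h_2)$ that is not an overflow. User $U_i$ covers $P'_i\in\mathcal H_2$, so it obtains all the sums $X_Q$ for this value of $\mathcal H_2$. It also covers $P_i\in\mathcal H_1$. By Lemma 1 and (11), it recovers the bit.

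Two exceptional cases remain.

- Positions with an overflow among the indices $i\le h$ are sent uncoded. This costs $ke^{-\Omega(r)}$.
- For each $i$ with $\min(h_1,h_2)<i\le h$, the server puts a copy of the bit into a new string $V'_{S,w}$, where $w$ is a random member of $P_i$. This $w$ is uniform on $\Gamma$, and $U_i$ covers it unless $i$ is an overflow. Sending these strings by Lemma 1 costs $D^{-t}\,\mathbb E(h-\min(h_1,h_2))^+=D^{-t}e^{-\Omega(k)}$, by the Poisson tail bounds.

Since $D^{-t}=\Theta(\tau^{2t})(\tau/\nu)^t$ and $k=\Theta(e^\tau)$, both costs are $o((\tau/\nu)^t)$. Letting $\delta\to0$ in (12) completes the proof. ∎

## V. Numerical Comparisons

The table gives the limits of $RM_p/N$ as $r\to\infty$, with $M_p=N/\binom sr$. The last column follows from Theorem 3. These are limits, and the theorem is not sharp for small $r$.

| $\Lambda$ | $t_a$ | $s$ | MAN, private caches only | Flip-only | Optimum |
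|---|---|---|---|---|---|
| $3r$ | $1$ | $2r$ | $1$ | $0.444$ | $0.222$ |
| $3r$ | $2$ | $2r$ | $1$ | $0.198$ | $0.0494$ |
| $5r$ | $3$ | $4r$ | $1$ | $0.262$ | $0.00410$ |
| $r^2$ | $\lfloor r/2\rfloor$ | $4r$ | $1$ | $0.368$ | $0.0821$ |

None of these systems is covered by the schemes of [1], [2]. The lower bound of [2], obtained from a dedicated cache of size $rM_a+M_p$, stays bounded in every row. The optimal rate grows exponentially in $r$.

We also compare with *one-shot* delivery, in which each missing bit is decoded from a single XOR whose other bits the user already has. The schemes of [1]–[3] and [7], and memory sharing among them, are of this kind.

**Proposition 1.** Fix $r$, $t_p>0$ and a positive integer $t=t_a$. One-shot delivery under any uncoded placement satisfies
$$\limsup_{\Lambda\to\infty}\frac KR\ \le\ 2(t+1)\big(1+2(t+1)t_p+t\,r^t\big).$$

*Proof:* Call a bit *light* if it lies in at most $t$ access caches and at most $h=2(t+1)t_p$ private caches. By Markov's inequality, the fraction of light bits is at least $1/(2(t+1))$.

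Call a pair $(U,\omega)$ *good* if $\omega$ is a light bit of $W_{d_U}$, and $U$ is disjoint from the set $S_\omega$ of access caches storing $\omega$ and from every user storing it privately. Some distinct demand vector has at least $(1-o(1))KB/(2(t+1))$ good pairs.

Consider the good pairs $(U_i,\omega_i)$ decoded from one XOR. The users are distinct, and $U_j$ has $\omega_i$ for $j\ne i$. If two of these users contain the same cache $a$, neither stores the other's bit privately. So, among the users containing $a$, the set $U_j\setminus\{a\}$ meets $S_{\omega_i}$ exactly when $j\ne i$. Bollobás's set-pair inequality [15] bounds their number by $\binom{r-1+t}{t}\le r^t$.

Every $U_j$ other than $U_1$ either stores $\omega_1$ privately or contains a cache of $S_{\omega_1}$. One XOR therefore serves at most $1+h+tr^t$ good pairs. ∎

Now take $t_p=r^{t_a}$, with $t_a$ fixed and $\Lambda$ growing sufficiently fast with $r$. By (3) and Proposition 1, every one-shot scheme exceeds the optimal rate by a factor $\Omega((r/\ln r)^{t_a})$.

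## VI. Conclusions

We determined the optimal CMAP rate under uncoded placement up to a factor $1+o(1)$ and an additive constant, for $N\ge K$, $rM_a\le N$, positive integer $t_a$ and $r\to\infty$. The result holds when $\lambda=o(r/\ln r)$. It also holds for fixed $t_a$ and any $t_p\to\infty$, provided $r/\Lambda$ is bounded away from one. In these regimes, the acyclic index coding bound is asymptotically tight.

The exact rate for bounded $r$, for bounded $t_p$, and outside these regimes is not determined here, nor is the rate under coded placement. The scheme needs very large files, and reducing its subpacketization is open.
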